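# A SHARP ENTROPY THRESHOLD FOR PARTIAL DISCLOSURE IN WIDE DATA CUBES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Organizations publish aggregates of multidimensional tables whose cells are confidential. An auditor must decide how many aggregates can be released before a cell is partially disclosed. Entropy auditing proposes to decide this with a single running total of information charges.

We prove that a rule of this kind is asymptotically exact for wide data cubes. We assume that the cells are i.i.d. integers in a fixed finite range, and that the workload is a data-independent set of complete GROUP BY queries using SUM, MIN, MAX and MEDIAN. A cube with $d$ attributes of $s$ values each is wide if $d/s$ is small compared with the entropy of a cell. Sparse tables and unequal sides are allowed.

Charge each non-redundant sum its own entropy, and charge nothing for the other aggregates. If the total is below the entropy of the database by a fixed percentage, a vanishing fraction of the information in each cell is disclosed. If it is above by a fixed percentage, an unbounded adversary learns all but a vanishing fraction. The proof rests on a new dimension-free inequality for the Fisher information matrix of a sum of i.i.d. random vectors.

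## CHAPTER 1. INTRODUCTION

A data cube stores a confidential value for every combination of $d$ public attributes. A user cannot read a cell. The user can group the cells by some of the attributes and obtain the SUM, MIN, MAX or MEDIAN of each group. Different groupings overlap heavily, so their answers together may reveal what none reveals alone.

Motgi [1] measures this threat by $\max_u I(x_u;Q)/H(x_u)$, the largest fraction of the information in one private value that the answers $Q$ contain. That thesis proposes to control the measure with a cumulative sum. It charges MIN and MAX queries by their entropy, and treats a SUM query by splitting it into independent parts and applying the entropy power inequality. It aims at an upper estimate and does not determine where disclosure really begins.

We determine this point for wide cubes with bounded i.i.d. integer cells, for every fixed workload of GROUP BY queries (Theorem 1). Three things happen.

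- The entropies of the non-redundant sums add up, to first order, until they exhaust the entropy of the database.
- At that point, disclosure jumps from almost 0 to almost 1. The limit on safe release is therefore the same for every privacy level strictly between 0 and 1.
- MIN, MAX and MEDIAN answers do not move the threshold.

For example, fill $[s]^d$ with fair bits and publish every aggregate of the cube. Let $d\sim a\,s/\log_2 s$ with $s\to\infty$. If $a<2$, the information disclosed about each cell tends to zero. If $a>2$, each cell can be recovered with probability tending to one. In both cases the number of answers is $o(s^d)$, and an exact-disclosure auditor for real-valued SUM queries would accept all the sums.

The proof has two main ideas. First, the slices of a cube along an attribute remain independent until that attribute is summed out. They play the role of the independent parts in [1], but each is a vector whose dimension may be exponentially larger than the number of slices. Second, we show that a sum of $k$ such slices has $\frac12\ln k-O(1)$ entropy per coordinate as soon as one slice has a constant amount per coordinate.

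Chapter 2 reviews related work, and Chapter 3 states the main theorem. Chapters 4 and 5 describe the method and its tools. Chapter 6 bounds the entropy of the SUM answers, and Chapter 7 derives the threshold. Chapter 8 gives the auditor and examples, and Chapter 9 concludes. The tools are proved in the appendices.

## CHAPTER 2. RELATED WORK

### 2.1. Query Auditing

Exact disclosure by real-valued SUM queries can be tested with linear algebra [2]. The test becomes intractable for mixed SUM and MAX queries [3] and for Boolean data [4]. Simulatable auditors against partial disclosure are known for SUM queries on continuous data [5] and for MIN/MAX queries [6].

From [1] we take the disclosure measure, the cumulative charge, and the idea of looking for independent parts of a sum. We use none of its theorems.

### 2.2. Inference from Marginals

Cardinality-based inference control gives conditions for the safety of OLAP cubes [7, 8]. Worst-case entry security is hard already for three-way tables [9].

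For fair bits on $\{0,1\}^d$, Vershynin [10] and Chen [11] studied which order of marginals determines the table. A recent paper [12] lowers the sufficient order to about $d/2-\frac12\sqrt{d\ln d}$ using the reverse Minkowski theorem. It is the closest precedent for our use of lattice geometry. Those papers concern exact recovery, binary attributes, and all marginals of one order. We treat large attribute domains and arbitrary families of marginals, and we obtain the exact constant together with privacy of every cell below it.

### 2.3. Thresholds and the Entropy of Sums

The counting bound for recovery from sums goes back to coin weighing [13]. All-or-nothing behavior is known for independent random measurements [14]. Suitably selected Hadamard rows, a vanishing fraction of all rows, preserve the entropy of an integer source [15]. The queries of a cube are neither random nor selected for that purpose.

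Our passage from total entropy to single cells adapts the area-theorem method of coding theory [16]. The proof of Theorem 2 combines a "two looks" argument in the spirit of Reeves and Pfister [17] with the Hermite projection method of Brown and of Johnson and Barron (see [18]).

Hochman's inverse theorem [19] describes entropy growth in a fixed dimension. The weak polynomial Freiman–Ruzsa theorem [20] is dimension-free but loses a constant factor. We need both uniformity in the dimension and the exact coefficient $\frac12$.

## CHAPTER 3. PRELIMINARIES

### 3.1. Problem Specification

Logarithms and entropies are natural unless marked otherwise, and $\ln^+=\max(0,\ln)$. The cells form the set $\Omega=[s_1]\times\dots\times[s_d]$, where $s_1\ge\dots\ge s_d=s\ge2$. Put $n=|\Omega|$. The table $X=(x_u)_{u\in\Omega}$ has i.i.d. entries in $\{0,\dots,B\}$, each of entropy $h>0$. Their distribution is public and may depend on the cube. Define

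$$\nu=\frac1{\ln s}\sum_{i=1}^d\frac{\ln s_i}{s_i-1}.$$

We always have $\sum_i1/s_i\le\nu$, and $\nu=d/(s-1)$ for equal sides. The cube is *wide* when $\nu/h$ is small.

A *query* consists of a proper subset $S\subsetneq[d]$ and one of SUM, MIN, MAX and MEDIAN. It returns that aggregate for every group of cells that agree on the attributes in $S$. A *workload* is a set of queries chosen independently of $X$, and $Q$ denotes its answers.

Let $\Delta$ consist of the sets used in its SUM queries and all their subsets. The SUM answers are equivalent to the list $M_\Delta X$ of all group sums for $S\in\Delta$.

### 3.2. Disclosure and Charge

**Definition 1** ([1]). *The level of disclosure is $l_p(Q)=\max_u I(x_u;Q)/h$.*

Let $q_S$ be one group sum for $S$. It covers $|q_S|=\prod_{i\notin S}s_i$ cells. Call a group sum *non-redundant* if no attribute in $S$ takes its last value. There are $m_S=\prod_{i\in S}(s_i-1)$ such sums for $S$. The non-redundant sums for all $S\in\Delta$ determine $M_\Delta X$ by repeated subtraction.

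**Definition 2.** *The charge per cell of the workload is*

$$R(\Delta)=\frac1n\sum_{S\in\Delta}m_S\,H(q_S).$$

Subadditivity of entropy gives

$$H(M_\Delta X)\le n\min\{R(\Delta),h\}.\tag{1}$$

### 3.3. The Main Theorem

**Theorem 1.** *For every $B\ge1$ and $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following hold for every cube and cell distribution as above with $\nu\le\delta h$, and for every workload.*

1. $\big|H(Q)/n-\min\{R(\Delta),h\}\big|\le\varepsilon h$.
2. *If $R(\Delta)\le(1-\varepsilon)h$, then $l_p(Q)\le\varepsilon$.*
3. *If $R(\Delta)\ge(1+\varepsilon)h$, then $l_p(Q)\ge1-\varepsilon$.*

### 3.4. Components of a Cube

The space $\mathbb R^\Omega$ is the orthogonal sum of the rational subspaces

$$V_S=\bigotimes_{i\in S}\mathbf 1^\perp\otimes\bigotimes_{i\notin S}\mathbb R\mathbf 1,\qquad S\subseteq[d].$$

Here $\dim V_S=m_S$, and $\sum_{S\ne[d]}m_S\le n\sum_i1/s_i$. For a family $\mathcal T$ of subsets, let $\Lambda_{\mathcal T}$ be the lattice of integer tables in $\bigoplus_{S\in\mathcal T}V_S$. The integer kernel of $M_\Delta$ is $\Lambda_{\Delta^c}$. The complementary family $\Delta^c$ is an *up-set*, meaning that it is closed under supersets.

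The group $G=\prod_i\mathrm{Sym}(s_i)$ permutes the cells transitively. The $V_S$ are absolutely irreducible and pairwise non-isomorphic representations of $G$. Hence every invariant subspace is a sum of them, and every matrix commuting with $G$ is scalar on each.

A random table $U$ with side information $Y$ is *symmetric* if, for each $g\in G$, some measurable bijection $\varphi_g$ makes $(gU,\varphi_gY)$ equal in law to $(U,Y)$. We also allow the cube with no attributes, which has one cell.

We use the Kolmogorov–Rogozin inequality [21]. For independent integer variables $\xi_i$ with $\pi_i=1-\max_a\Pr[\xi_i=a]$,

$$\max_a\Pr\Big[\sum_i\xi_i=a\Big]\le C\Big(\sum_i\pi_i\Big)^{-1/2},\tag{2}$$

where $C$ is absolute.

## CHAPTER 4. AN INFORMATION-THEORETIC SCHEME

The main task is to show that (1) is nearly an equality. Cut the table into slices $X_1,\dots,X_s$ along its last attribute. A query that groups by this attribute acts on each slice separately, so the slices are still independent given all such answers. Every remaining SUM query is a query on $\Sigma=X_1+\dots+X_s$. We can therefore compute the entropy one attribute at a time, if we overcome three difficulties.

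- *Dependence within a slice.* Earlier answers couple all cells of a slice. There are too few slices for a multivariate central limit theorem.
- *Nearly determined components.* The new queries may involve only a small fraction of the dimensions. Earlier answers might already fix those dimensions to high precision.
- *Arithmetic redundancy.* Linearly independent integer sums need not carry separate information.

Theorem 2 resolves the first difficulty. Two lattice lemmas resolve the others.

## CHAPTER 5. THE ENTROPY OF A SUM OF TABLES

### 5.1. Independent Vectors: A Fisher Information Inequality

Let $U\in\mathbb R^n$ take finitely many values, and let $Y$ be arbitrary side information. Take independent copies $(U_i,Y_i)$, and put $U^{(k)}=U_1+\dots+U_k$ and $Y^{(k)}=(Y_1,\dots,Y_k)$. For an independent standard normal vector $Z$ and $t>0$, define

$$F=\mathbb E\big[Z\mid Y^{(k)},\,U^{(k)}+\sqrt t\,Z\big],\qquad J_k(t)=\mathbb E\,FF^{\mathsf T}.$$

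This is $t$ times the conditional Fisher information matrix of the noisy sum. It satisfies $0\preceq J_k(t)\preceq I$ and

$$\mathbb E\,\mathrm{Cov}\big(U^{(k)}\mid Y^{(k)},U^{(k)}+\sqrt t\,Z\big)=t\,(I-J_k(t)).\tag{3}$$

**Theorem 2.** *(a) For all $k\ge1$ and $t>0$,*

$$J_{2k}(t)+J_{2k}(2t)\preceq\tfrac32J_k(t)+\tfrac12J_k(t)^2.$$

*(b) Suppose that all the $J_k(t)$ are diagonal in one orthonormal basis. Fix $t_0>0$, and let $a_1,\dots,a_n$ be the eigenvalues of $I-J_1(t_0)$. Then, for an absolute constant $C$,*

$$H(U^{(k)}\mid Y^{(k)})\ge\frac n2\ln k-C\sum_{i=1}^n\big(1+\ln\min\{k,1/a_i\}\big).$$

The proof is in Appendix A. An eigenvalue of $J$ equal to 1 means that the noise can be removed perfectly in that direction. Part (a) drives every smaller eigenvalue toward zero as copies are added, at a rate independent of $n$.

### 5.2. Integer Tables: Two Lattice Lemmas

A lattice is *stable* if its determinant is 1 and each sublattice has determinant at least 1. The dual of a stable lattice is stable.

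Every lattice has a *canonical filtration* $0=\Lambda_0\subset\Lambda_1\subset\dots\subset\Lambda_m=\Lambda$ by primitive sublattices. Each quotient $\Lambda_i/\Lambda_{i-1}$, taken by orthogonal projection, is $e^{\lambda_i}$ times a stable lattice of rank $r_i$. The *slopes* satisfy $\lambda_1<\dots<\lambda_m$. The filtration is unique, so isometries of $\Lambda$ preserve it. See [22, Section 2].

We use one deep published result.

**Covering theorem** ([22, Section 6] with [23]). *A stable lattice of rank $r$ has covering radius at most $C\sqrt r$, for an absolute constant $C$.*

Regev and Stephens-Davidowitz derived this from the slicing conjecture, which Klartag and Lehec then proved.

**Lemma 1.** *Let $U$ take finitely many values and, given $Y$, lie in a single coset of $\Lambda$. Put $D=\mathbb E\|U-\mathbb E[U\mid Y]\|^2$. For every $\tau>0$,*

$$H(U\mid Y)\le\frac{\pi D}{\tau^2}+\sum_i r_i\,g(\tau e^{-\lambda_i}).$$

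*Here $g(v)=C_0v^2$ for $v\le1$ and $g(v)=C_0+\ln v$ for $v\ge1$, with an absolute constant $C_0\ge1$.*

For the lattices of a cube, define

$$w_S=\frac12\sum_{i\notin S}\ln s_i-\frac12\sum_{i\in S}\frac{\ln s_i}{s_i-1},\qquad\phi_b(\mathcal T)=b\,\mathrm{rank}\,\Lambda_{\mathcal T}-\ln\det\Lambda_{\mathcal T}.$$

The zero lattice has determinant 1.

**Lemma 2.** *For every family $\mathcal T$ and every real $b$, there is an up-set $\mathcal U$ with*

$$\phi_b(\mathcal T)\le bn-\sum_{S\notin\mathcal U}m_S(w_S+b).$$

*Moreover, $\mathcal U$ contains every up-set contained in $\mathcal T$, and is contained in every up-set containing $\mathcal T$.*

Both lemmas are proved in Appendix B.

### 5.3. Symmetric Tables: Full Entropy Growth

**Theorem 3.** *For all $\eta,A>0$ there are $\delta,C>0$ with the following property. Suppose that $\sum_i1/s_i\le\delta$, and that the integer $k\ge1$ satisfies $w_S\ge\frac14\ln k$ for all $S\ne[d]$. Let $(U,Y)$ be symmetric, with $U$ an integer table taking finitely many values. If $\mathbb E\|U-\mathbb EU\|^2\le An$ and $H(U\mid Y)\ge\eta n$, then*

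$$H(U^{(k)}\mid Y^{(k)})\ge\frac n2\ln k-Cn.$$

The proof is in Appendix C. The coefficient of $\ln k$ does not depend on $\eta$. Thus new sums keep carrying their full entropy even when the table is almost determined, and this is why the threshold is sharp.

## CHAPTER 6. DETAILS OF SUM AUDITING

For $0<p\le1$, put

$$\psi(p)=p\ln(e/p),\qquad c_S=\tfrac12\ln^+(p|q_S|),\qquad R_p(\Delta)=\frac1n\sum_{S\in\Delta}m_Sc_S.$$

The parameter $p$ will be the density of the table. In this chapter each cell may carry a public label, which Chapter 7 needs.

**Theorem 4.** *For all $A\ge1$ and $\eta>0$ there are $\delta,C>0$ with the following property. Let $(x_u,y_u)$ be i.i.d. copies of a finite-valued pair $(x,y)$, where $x$ is an integer, $|x|\le A$ and $\mathbb Ex^2\le Ap$. Put $Y=(y_u)$. If $\nu\le\min\{\delta,\psi(p)\}$, then for every $\Delta$ as in Section 3.1,*

$$\frac1nH(M_\Delta X\mid Y)\ge\min\big\{H(x\mid y)-\eta\psi(p),\ (1-\nu)R_p(\Delta)-C\nu\big\}.$$

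*Proof.* Positive constants $c,C$ depend only on $A$ and $\eta$. Take $\delta\le\frac12$.

**Step 1: One attribute at a time.** Put $n_j=s_1\cdots s_j$ and

$$\Delta_j=\{S\subseteq[j]:S\cup\{j+1,\dots,d\}\in\Delta\},\qquad\Gamma_j=\{S\in\Delta_j:j\notin S\}.$$

Both families are closed under subsets. For an i.i.d. table on the first $j$ attributes, let $n_jf_j$ be the entropy of its $\Delta_j$-sums given its labels. Then $f_0=0$ because $\Delta_0$ is empty, and $f_d$ is the quantity to be bounded.

Cut this table into slices $X_1,\dots,X_{s_j}$, each with $n'=n_{j-1}$ cells. Let $W_i$ consist of the labels of $X_i$ and the sums $M_{\Delta_{j-1}}X_i$. The pairs $(X_i,W_i)$ are i.i.d. and symmetric. With $\Sigma=\sum_iX_i$ and $\mathbf W=(W_i)_i$, the chain rule gives

$$n_j(f_j-f_{j-1})=H(M_{\Gamma_j}\Sigma\mid\mathbf W)=H(\Sigma\mid\mathbf W)-H(\Sigma\mid M_{\Gamma_j}\Sigma,\mathbf W).\tag{4}$$

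In particular, $f_j$ is nondecreasing. We may assume $f_d<H(x\mid y)-\eta\psi(p)$, since otherwise we are done. Then at every step

$$H(X_1\mid W_1)=n'\big(H(x\mid y)-f_{j-1}\big)\ge\eta\psi(p)n'.\tag{5}$$

**Step 2: A block of slices has constant entropy per cell.** Order the cells of a slice. Let $T_u$ consist of $W_1$ and the cells of $X_1$ before $u$. Put $\pi_u=1-\max_a\Pr[x_u=a\mid T_u]$.

Fano's inequality gives both $H(x_u\mid T_u)\le C\psi(\mathbb E\pi_u)$ and $H(x_u)\le C\psi(p)$. By (5) and the chain rule, at least $cn'$ cells have $H(x_u\mid T_u)\ge\eta\psi(p)/2$. These cells have $\mathbb E\pi_u\ge cp$, because $\psi(\theta p)\le\psi(\theta)\psi(p)$ for $\theta\le1$.

Let $U$ be the sum of $k_0=\lceil A_1/p\rceil$ independent slices, where $A_1$ is a large constant. Let $W$ be their side information. For a cell as above, the sum of the $k_0$ independent copies of $\pi_u$ has mean at least $cA_1$, and variance at most its mean. By Chebyshev's inequality it is at least $cA_1/2$ with probability at least $\frac12$.

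On that event, (2) shows that every atom of $U_u$, given the copies of $T_u$, is at most $1/e$. The conditional entropy of $U_u$ given those copies is therefore at least $\frac12$. The copies determine $W$ and all earlier coordinates of $U$. Hence

$$H(U\mid W)\ge cn',\qquad\mathbb E\|U-\mathbb EU\|^2\le k_0Apn'\le Cn'.$$

**Step 3: The sum of all slices.** Put $b=\frac12\ln^+(ps_j)$ and $k=\lfloor s_j/k_0\rfloor$. In this step and the next, $w_S$ refers to the cube on the first $j-1$ attributes. Its sides are at least $s_j$, so for $S\ne[j-1]$,

$$w_S\ge\tfrac12\ln s_j-\tfrac\nu2\ln s\ge\tfrac14\ln s_j.$$

If $k\ge1$, group the slices into $k$ blocks, condition on the leftover slices, and apply Theorem 3. Since $k\ge\max\{1,cps_j\}$, we get

$$H(\Sigma\mid\mathbf W)\ge(b-C)n'.\tag{6}$$

If $k=0$, then $b\le C$ and (6) is trivial.

**Step 4: What the new sums leave undetermined.** Given $M_{\Gamma_j}\Sigma$, the table $\Sigma$ lies in a coset of $\Lambda_{\Gamma_j^c}$. Its total variance is at most $Ae^{2b}n'$. By symmetry, each member of the canonical filtration of this lattice has the form $\Lambda_{\mathcal T}$.

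Take the member that includes exactly the quotients of slope at most $b$. Lemma 1 with $\tau=e^b$, followed by Lemma 2, gives

$$H(\Sigma\mid M_{\Gamma_j}\Sigma,\mathbf W)\le Cn'+\phi_b(\mathcal T)\le(b+C)n'-\sum_{S\notin\mathcal U}m_S(w_S+b),\tag{7}$$

where $\mathcal U\subseteq\Gamma_j^c$.

For $S\subseteq[j-1]$, write $S^+=S\cup\{j+1,\dots,d\}$. We have $\nu\ln(1/p)\le\psi(p)\ln(1/p)\le1$, and so $\frac\nu2\ln s\le\nu b+1$. Consequently

$$w_S+b\ge(1-\nu)\Big(b+\frac12\sum_{i<j,\ i\notin S}\ln s_i\Big)-1\ge(1-\nu)c_{S^+}-1.$$

All the $c_{S^+}$ are nonnegative, and the $m_S$ sum to $n'$. Thus (4), (6) and (7) yield

$$f_j-f_{j-1}\ge(1-\nu)\sum_{S\in\Gamma_j}\frac{m_S}{n_j}\,c_{S^+}-\frac C{s_j}.$$

Finally, $m_S/n_j\ge m_{S^+}/n$. Each member of $\Delta$ occurs as $S^+$ exactly once, when $j$ is its largest missing attribute. Summing over $j$ gives $f_d\ge(1-\nu)R_p(\Delta)-C\nu$. ∎

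## CHAPTER 7. FROM ENTROPY TO DISCLOSURE

We now prove Theorem 1. Fix $B$ and $\varepsilon$. It suffices to consider an arbitrary sequence of instances with $\nu/h\to0$. Write $M=M_\Delta$ and $R=R(\Delta)$.

### 7.1. The Entropy of the Answers

Translate the values so that 0 is a most likely value, and put $p=\Pr[x_u\ne0]\le B/(B+1)$. Then $h$ and $\psi(p)$ agree up to factors depending on $B$.

An integer variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+\frac1{12}))$. Together with (2), this gives $H(q_S)=c_S+O(1)$. Therefore

$$R=R_p(\Delta)+O(\nu).\tag{8}$$

Apply Theorem 4 with $A=4B^2$ and arbitrarily small $\eta$. For every labelled i.i.d. table $(\tilde X,Y)$ whose cells satisfy $|\tilde x|\le2B$ and $\mathbb E\tilde x^2\le4B^2p$, we obtain

$$H(M\tilde X\mid Y)\ge n\min\{H(\tilde x\mid y),R\}-o(nh).\tag{9}$$

Let $Q'$ be the answers to *all* MIN, MAX and MEDIAN queries. The number of groups is $\prod_i(s_i+1)-n\le(e^\nu-1)n$, and each answer has at most $2B+1$ possible values. So

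$$H(Q')=O(\nu n)=o(nh).\tag{10}$$

Part 1 follows from (1), from (9) with no labels, and from (10).

### 7.2. Below the Threshold

Suppose $R\le(1-\varepsilon)h$. Choose a random set $\mathcal E$ by including each cell independently with probability $\varepsilon$. Let the labels reveal $\mathcal E$ and the values in it. Then $H(x\mid y)=(1-\varepsilon)h\ge R$. By (1) and (9),

$$I(Y;MX)=H(MX)-H(MX\mid Y)=o(nh).$$

Independence of the cells and (10) now give

$$\varepsilon\sum_uI(x_u;MX,Q')\le I(Y;MX,Q')\le I(Y;MX)+H(Q')=o(nh).$$

All terms on the left are equal, because $G$ is transitive. Each is therefore $o(h)$. Since $Q$ is a function of $(MX,Q')$, part 2 follows.

### 7.3. Above the Threshold

Suppose $R\ge(1+\varepsilon)h$. Let $X'$ be an independent copy of $X$. Form $\tilde X$ by adding $x'_u$ to $x_u$ for each $u\in\mathcal E$, and let the labels reveal only $\mathcal E$. Put

$$\iota=I(x';x+x')=H(x+x')-h\le h.$$

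Then $H(\tilde x\mid y)=h+\varepsilon\iota\le R$. By (1) and (9),

$$I(X'_{\mathcal E};M\tilde X\mid\mathcal E)=H(M\tilde X\mid\mathcal E)-H(MX)\ge\varepsilon n\iota-o(nh).\tag{11}$$

Fix a cell $u$, with unit table $e_u$. Put $\xi=x_u+x'_u$ and $W=M(X+x'_ue_u)$. For independent inputs, their joint information is at most the sum of the information in each input given all the others. By symmetry, the left side of (11) is thus at most $\varepsilon n\,I(x'_u;W)$. Since $x'_u\to\xi\to W$ is a Markov chain,

$$I(x'_u;\xi\mid W)=\iota-I(x'_u;W)=o(h).\tag{12}$$

After passing to a subsequence, there are two cases.

*Case 1: $p\to0$.* The event $\xi\ne0$ has probability at most $2p$. The event that $\xi=0$ and $x'_u\ne0$ has probability at most $p^2$. Hence $H(x'_u\mid\xi)=O(p+\psi(p^2))=o(h)$. Exchanging $x_u$ and $x'_u$ does not change $W$, so

$$H(x_u\mid MX)=H(x_u\mid W,x'_u)\le H(x'_u\mid W)=H(x'_u\mid\xi)+I(x'_u;\xi\mid W)=o(h).$$

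*Case 2: $p$ is bounded away from zero.* By (12) and Pinsker's inequality, $\mathbb E[x'_u\mid\xi]-\mathbb E[x'_u\mid W]$ tends to zero in mean square. But $\mathbb E[x'_u\mid\xi]=\xi/2$. Rounding $2\,\mathbb E[x'_u\mid W]$ therefore recovers $\xi$ with probability $1-o(1)$.

Condition on $x'_u=0$, which is independent of $X$ and has probability at least $1/(B+1)$. The same rule then recovers $x_u$ from $MX$ with probability $1-o(1)$. Fano's inequality gives $H(x_u\mid MX)=o(1)=o(h)$.

This proves part 3. ∎

## CHAPTER 8. THE AUDITING ALGORITHM

### 8.1. Detailed Algorithm

**Algorithm 1.** Start with $\Delta=\varnothing$ and $R=0$. For each query with grouping set $S\subsetneq[d]$:

1. If its aggregate is MIN, MAX or MEDIAN, answer it and skip the remaining steps.
2. Compute $R'=R+\frac1n\sum_{T\subseteq S,\ T\notin\Delta}m_TH(q_T)$.
3. If $R'>(1-\varepsilon)h$, deny the query.
4. Otherwise answer it, set $R=R'$, and add all subsets of $S$ to $\Delta$.

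The decisions do not depend on the data, so denials disclose nothing. The update has at most $2^{|S|}$ terms, which is no more than the number of groups in the answer. By (8), replacing $H(q_T)$ with $c_T$ changes the total by only $O(\nu)$.

Fix a privacy level $l_0\in(0,1)$ and $\varepsilon<\min\{l_0,1-l_0\}$. Under the hypotheses of Theorem 1, the algorithm keeps $l_p<l_0$ on every query stream fixed in advance. It can deny a safe query only when the new total lies between $(1-\varepsilon)h$ and $(1+\varepsilon)h$.

### 8.2. Examples

Take equal sides $s\to\infty$ and $d\sim a\,d^*$, with $a>0$ fixed. In each row below, $\nu/h\to0$. Theorem 1 gives $l_p\to0$ for $a<1$ and $l_p\to1$ for $a>1$.

| Cells | SUM queries released | Asymptotic charge | Threshold $d^*$ |
|---|---|---|---|
| Fair bits | All | $\dfrac{d\ln s}{2s}$ | $\dfrac{2s}{\log_2s}$ |
| Fixed distribution | All with $\lvert S\rvert\le d-c$, for fixed $c\ge1$ | $\dfrac{(d/s)^c\ln s}{2(c-1)!}$ | $s\left(\dfrac{2(c-1)!\,h}{\ln s}\right)^{1/c}$ |
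| Bits of density $(\ln s)/s$ | All | $\dfrac{d\ln\ln s}{2s}$ | $\dfrac{2\ln^2s}{\ln\ln s}$ |

## CHAPTER 9. FINAL REMARKS

For wide cubes with bounded i.i.d. integer cells, one cumulative sum of entropies locates the boundary between privacy and disclosure for every fixed mixture of GROUP BY queries.

The result is asymptotic, and we have not made $\delta$ explicit. The threshold is crossed in our examples only when the number of attributes grows. Recovery above it is information-theoretic, and we give no efficient attack. We do not treat correlated cells, requests for individual groups, or queries chosen from earlier answers. Cubes with binary attributes are not wide, and our method does not decide whether their disclosure has an equally sharp threshold.

## APPENDIX A. PROOF OF THEOREM 2

**Part (a).** Fix $v\in\mathbb R^n$, and write $J=J_k(t)$ and $\omega=(U^{(k)},Y^{(k)})$. Expand $f(\omega,Z)=\langle v,F\rangle$ by Hermite degree in $Z$, as $f=\sum_{r\ge0}f_r$. Put

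$$\alpha_r=\mathbb Ef_r^2,\qquad\beta_r=\mathbb E_Z(\mathbb E_\omega f_r)^2\le\alpha_r.$$

Then $\sum_r\alpha_r=v^{\mathsf T}Jv$. Since $\mathbb Ef=0$, we have $\beta_0=0$. Since $\mathbb E[Zf]=\mathbb E[Ff]=Jv$, we have $\beta_1=v^{\mathsf T}J^2v$.

Let $\omega'$ be an independent copy of $\omega$. First observe the sum of the two blocks with noise $\sqrt t\,Z$, together with all side information. Revealing $\omega'$ would make the conditional mean of $\langle v,Z\rangle$ equal to $f(\omega,Z)$. Revealing $\omega$ would make it $f(\omega',Z)$. The actual conditional mean is a conditional expectation of each, and hence of their average. Therefore

$$v^{\mathsf T}J_{2k}(t)v\le\tfrac12\sum_r(\alpha_r+\beta_r).\tag{13}$$

Next give the blocks independent noises $\sqrt t\,Z$ and $\sqrt t\,Z'$, and put $\bar Z=(Z+Z')/\sqrt2$. Given the noisy total and the side information, the conditional mean of $\langle v,\bar Z\rangle$ is a conditional expectation of

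$$\big(f(\omega,Z)+f(\omega',Z')\big)/\sqrt2.$$

The observation is a function of $(\omega,\omega',\bar Z)$, so we may first condition on this triple. By Mehler's formula, doing so replaces $f_r(\omega,Z)$ with $2^{-r/2}f_r(\omega,\bar Z)$, and likewise for the other block. Therefore

$$v^{\mathsf T}J_{2k}(2t)v\le\sum_r2^{-r}(\alpha_r+\beta_r).\tag{14}$$

Add (13) and (14). Degree 0 contributes $\frac32\alpha_0$. Degree 1 contributes $\alpha_1+\beta_1\le\frac32\alpha_1+\frac12\beta_1$. Each degree $r\ge2$ contributes at most $\frac32\alpha_r$. This proves (a).

**Part (b).** We use three standard comparisons:

$$J_{k+1}(t)\preceq J_k(t),\qquad J_{rk}(rt)\preceq J_k(t),\qquad J_k(t')\preceq\frac{t'}tJ_k(t)\quad(t'\ge t).\tag{15}$$

For the first, reveal the last summand. For the second, split the sum into $r$ blocks with independent noises and reveal each noisy block. For the third, write $\sqrt{t'}Z=\sqrt t\,Z_1+\sqrt{t'-t}\,Z_2$. The conditional mean of $Z_1$ is $\sqrt{t/t'}$ times that of $Z$, and revealing $Z_2$ raises its second moment to $J_k(t)$.

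Rescale so that $t_0=1$. The I-MMSE identity [24] and (3) give

$$H(U^{(k)}\mid Y^{(k)})\ge I(U^{(k)};U^{(k)}+Z\mid Y^{(k)})=\frac12\int_1^\infty\mathrm{tr}\,(I-J_k(t))\frac{dt}t.\tag{16}$$

Fix a common eigenvector, with eigenvalues $\ell_k(t)$ and $\ell_1(1)=1-a$. Restricting (16) to $[1,k]$, it is enough to show

$$\int_1^k\ell_k(t)\frac{dt}t\le C\big(1+\ln\min\{k,1/a\}\big).$$

The bound $\ln k$ is trivial, so assume $a>0$. By (a), we can successively choose $t_{j+1}\in\{t_j,2t_j\}$ so that $z_j=\ell_{2^j}(t_j)$ satisfies $z_{j+1}\le z_j(3+z_j)/4$. Then

$$\frac{z_{j+1}}{1-z_{j+1}}\le\frac{3+z_j}{4+z_j}\cdot\frac{z_j}{1-z_j}\le\frac45\cdot\frac{z_j}{1-z_j}.$$

Thus $z_j\le(4/5)^j/a$, and $1\le t_j\le2^j$.

Given $t\in[1,k]$, let $j=\lfloor\log_2\min\{t,k/t\}\rfloor$ and $r=\lfloor t/t_j\rfloor\ge1$. We have $rt_j\le t\le2rt_j$ and $r2^j\le k$. By (15),

$$\ell_k(t)\le2\ell_k(rt_j)\le2\ell_{r2^j}(rt_j)\le2z_j.$$

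Each value of $j$ occurs on a set of $dt/t$-measure at most $2\ln2$. The integral is therefore at most

$$2\ln2\sum_{j\ge0}\min\{1,\,2(4/5)^j/a\}\le C(1+\ln(1/a)).\qquad∎$$

## APPENDIX B. PROOFS OF THE LEMMAS

**Proof of Lemma 1.** Write $\rho_\tau(A)=\sum_{a\in A}e^{-\pi\|a\|^2/\tau^2}$. Poisson summation gives the standard bounds $\rho_\tau(\Lambda+z)\le\rho_\tau(\Lambda)$ and, for $v\ge1$, $\rho_v(\Lambda)\le v^{\mathrm{rank}\,\Lambda}\rho_1(\Lambda)$.

Compare the conditional law of $U$ with Gaussian weights on its coset, centered at $\mathbb E[U\mid Y]$. Nonnegativity of relative entropy gives

$$H(U\mid Y)\le\pi D/\tau^2+\ln\rho_\tau(\Lambda).$$

Summing coset by coset gives $\rho_\tau(\Lambda)\le\prod_i\rho_\tau(\Lambda_i/\Lambda_{i-1})$. It remains to prove $\rho_v(K)\le e^{C_0v^2r}$ for a stable lattice $K$ of rank $r$ and $v\le1$.

Pairing opposite vectors of the dual lattice $K^*$ shows that

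$$\rho_{1/v}(K^*+z)\ge e^{-\pi v^2\|z\|^2}\rho_{1/v}(K^*).$$

Integrate over the Voronoi cell of $K^*$. It has volume 1, and the covering theorem gives $\pi\|z\|^2\le C_0r$ on it. The left side integrates to $v^{-r}$. Poisson summation gives $\rho_{1/v}(K^*)=v^{-r}\rho_v(K)$. Hence $1\ge e^{-C_0v^2r}\rho_v(K)$. ∎

**Proof of Lemma 2.** *Determinants of up-sets.* The lattice $\mathbb Z^m$ has the basis $e_1-e_2,\dots,e_{m-1}-e_m,e_m$. Its first $m-1$ Gram–Schmidt vectors span $\mathbf 1^\perp$, and their lengths have product $\sqrt m$. The last is $\mathbf 1/m$, of length $1/\sqrt m$.

Take the tensor product of these bases over the attributes. Say that an index $\mathbf j$ has *type* $\{i:j_i<s_i\}$. Each tensor basis vector equals the corresponding tensor of Gram–Schmidt vectors, plus a combination of such tensors with coordinatewise smaller indices. Lowering an index can only enlarge its type.

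For an up-set $\mathcal U$, the basis vectors with types in $\mathcal U$ therefore form a basis of $\Lambda_{\mathcal U}$. Its determinant is the product of the lengths of the corresponding Gram–Schmidt tensors. The logarithms of these lengths sum to $-m_Sw_S$ over type $S$. Taking all types shows that $\sum_Sm_Sw_S=0$. Thus

$$\phi_b(\mathcal U)=\sum_{S\in\mathcal U}m_S(w_S+b)=bn-\sum_{S\notin\mathcal U}m_S(w_S+b).\tag{17}$$

*Compression to an up-set.* If $\mathcal T$ is not an up-set, choose $i$ for which

$$\mathcal B=\{S\in\mathcal T:i\notin S,\ S\cup\{i\}\notin\mathcal T\}$$

is nonempty. Put $\mathcal T^-=\mathcal T\setminus\mathcal B$ and $\mathcal T^+=\mathcal T^-\cup\{S\cup\{i\}:S\in\mathcal B\}$.

In the cube without attribute $i$, let $E_0$ be the sum of the components indexed by $\mathcal B$. Let $E_1$ be the sum of those indexed by $S\setminus\{i\}$ for $S\in\mathcal T$. Let $K$ be the orthogonal projection onto $E_0$ of the integer tables in $E_1$. It is a lattice of rank $r=\dim E_0$.

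Project $\Lambda_{\mathcal T}$ and $\Lambda_{\mathcal T^+}$ onto $E_0\otimes\mathbb R^{s_i}$. Both projections have kernel $\Lambda_{\mathcal T^-}$.

- The slices of a table in $\Lambda_{\mathcal T}$ are integer tables in $E_1$ with equal projections onto $E_0$. The first image is thus a full-rank sublattice of $K\otimes\mathbb Z\mathbf 1$. Its determinant is at least $s_i^{r/2}\det K$.
- For every integer table $z\in E_1$, the table $z\otimes(e_j-e_{j+1})$ belongs to $\Lambda_{\mathcal T^+}$. The second image thus contains $K\otimes(\mathbb Z^{s_i}\cap\mathbf 1^\perp)$ with finite index. Its determinant is at most $s_i^{r/2}(\det K)^{s_i-1}$.

With $\kappa=br-\ln\det K$, it follows that

$$\phi_b(\mathcal T)\le\phi_b(\mathcal T^-)+\kappa-\tfrac r2\ln s_i,\qquad\phi_b(\mathcal T^+)\ge\phi_b(\mathcal T^-)+(s_i-1)\kappa-\tfrac r2\ln s_i.$$

Replace $\mathcal T$ by $\mathcal T^-$ if $\kappa\le0$, and by $\mathcal T^+$ otherwise. This does not decrease $\phi_b$. It strictly decreases $\sum_{S\in\mathcal T}(d-|S|)$, so repetition ends at an up-set.

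No removed set belongs to an up-set contained in $\mathcal T$. Every added set belongs to each up-set containing $\mathcal T$. Now apply (17). ∎

## APPENDIX C. PROOF OF THEOREM 3

Put $t_0=A/\eta$ and $Y'=(Y,U+\sqrt{t_0}\,Z)$. The Gaussian capacity bound gives $I(U;Y'\mid Y)\le An/(2t_0)$. Hence $H(U\mid Y')\ge\eta n/2$.

By symmetry, every $J_k(t)$ is scalar on each $V_S$. Let $a_S$ be the eigenvalue of $I-J_1(t_0)$ on $V_S$, and put

$$\gamma_S=\min\{1/a_S,\sqrt k\}\ge1.$$

Since $\min\{k,1/a_S\}\le\gamma_S^2$, Theorem 2(b) reduces the claim to

$$\sum_Sm_S\ln\gamma_S\le Cn.\tag{18}$$

Give $\mathbb R^\Omega$ the norm $\|z\|_\gamma^2=\sum_S\gamma_S\|P_Sz\|^2$, where $P_S$ projects onto $V_S$. By (3),

$$\mathbb E\|U-\mathbb E[U\mid Y']\|_\gamma^2=t_0\sum_Sm_Sa_S\gamma_S\le t_0n.$$

Consider the canonical filtration of $\mathbb Z^\Omega$ in this norm. The group $G$ still acts by isometries, so its members have the form $\Lambda_{\mathcal T}$. All slopes are nonnegative, because integer lattices have determinant at least 1 and $\gamma_S\ge1$.

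Let $\Lambda_{\mathcal T}$ be the first member with $[d]\in\mathcal T$, and let $\lambda$ be the slope of the quotient added at that step. This quotient has rank at least $m_{[d]}$. All other quotients together have rank at most $\delta n$.

Apply Lemma 1 with $\tau^2=8\pi t_0/\eta$, using $g(v)\le C_0v^2$ for all $v>0$. After division by $n$,

$$\frac\eta2\le\frac\eta8+\delta C_0\tau^2+C_0\tau^2e^{-2\lambda}.$$

Choose $\delta\le\eta/(8C_0\tau^2)$. Then $\lambda\le C$. The slopes within $\Lambda_{\mathcal T}$ are at most $\lambda$, so its log-determinant in the new norm satisfies

$$\ln\det\Lambda_{\mathcal T}+\frac12\sum_{S\in\mathcal T}m_S\ln\gamma_S\le Cn.\tag{19}$$

Here $\det$ denotes the ordinary Euclidean determinant.

Finally, apply Lemma 2 with $b=-\frac14\ln k$. The resulting up-set contains $[d]$, and $w_S+b\ge0$ for every other $S$. Thus $\phi_b(\mathcal T)\le bn$, which says

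$$\ln\det\Lambda_{\mathcal T}\ge\frac14\ln k\sum_{S\notin\mathcal T}m_S\ge\frac12\sum_{S\notin\mathcal T}m_S\ln\gamma_S.$$

Substitution in (19) proves (18). ∎
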